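# Boundary observation and the identification of holes in clamped plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the holes of a clamped plate are determined by the bending moment on its outer edge, under one load and without knowledge of the shear force. The answer depends on whether the edge is real analytic. If analyticity fails at even one point, a localized load identifies every plate, and a smooth positive load identifies the generic plate. If the edge is analytic, then under any smooth positive load there are open sets of plates, with any sufficiently large number of holes, each giving exactly the same observation as a plate with one hole.

**MSC 2020:** 35R30; 49Q10; 74K20

## 1 Introduction

The dependence of a clamped plate on its domain has been studied since the memoir of Hadamard [6], and is now a classical subject in optimal design and inverse problems. Recently, Murea and Tiba [13] gave a method for optimizing both the shape and the number of holes of such a plate. Their cost is a boundary observation. It involves the deflection $y$ only through the boundary values of $\Delta y$, which give the bending moment up to a constant factor.

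This suggests a question that seems not to have been considered. If the load is known and $\Delta y$ is observed on the outer edge, are the holes determined? Is at least their number determined?

The identification results known to us use complete Cauchy data, that is, four functions on the edge. For rigid inclusions in plates, uniqueness and logarithmic stability from one measurement are due to Morassi, Rosset and Vessella [9], [10]. For obstacles in a Stokes flow, see Alvarez et al. [2] and Munnier [12]. In our problem only three functions are known, because the shear force is missing, and Holmgren's theorem does not apply.

The closest earlier work is that of Hedenmalm [7] on biharmonic functions satisfying three homogeneous conditions on an arc. He related them to the Schwarz function and to quadrature identities, and showed that they vanish if the arc is smooth and nowhere analytic. Unique continuation with three conditions also occurs in the spectral problems of Ortega and Zuazua [14] and Osses and Puel [15]. Boundary regularity plays a comparable role for non-scattering inhomogeneities, see Cakoni and Vogelius [3] and Salo and Shahgholian [16].

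Here we prove that the shear force can be dispensed with exactly when the outer edge is not real analytic. The positive part combines a variant of Hedenmalm's result with a transversality argument. The main contribution is the converse, which holds for every analytic edge and every prescribed smooth positive load. In particular, the edge moment of a uniformly loaded circular plate does not determine the number of its holes.

The construction uses an integral representation in the manner of Vekua [17], the conformal description of a free boundary used for water waves [5], and the test function method of Cioranescu and Murat [4]. An array of discs, together with an exact correction of one wall, also appears in the recent counterexample [18] for sound-soft scattering of one plane wave. That problem is of second order and has complete data.

Section 2 formulates the problem and states the result. Section 3 treats non-analytic edges. In Section 4 we solve a free boundary problem near an analytic edge, and in Section 5 we use it to construct different plates with the same observation. Some examples close the paper.

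## 2 Preliminaries and problem formulation

Let $\Gamma$ be a Jordan curve of class $C^4$, with interior $D\subset\mathbb R^2=\mathbb C$. A plate with $N\ge0$ holes is a domain
$$\Omega=D\setminus(K_1\cup\dots\cup K_N),$$
where the $K_i\subset D$ are disjoint closed Jordan domains of class $C^4$. These plates form the family $\mathcal O_N$, and $\mathcal O=\bigcup_N\mathcal O_N$.

Put $\mathbb T=\mathbb R/2\pi\mathbb Z$. The regular parametrizations of the curves $\partial K_i$ form an open subset of $C^4(\mathbb T;\mathbb R^2)^N$, and topological terms in $\mathcal O_N$ refer to this set. A property is *generic* if it holds on a countable intersection of open dense sets. By Baire's theorem it then holds on a dense set.

For a load $f\in L^2(D)$, the state $y_\Omega$ solves
$$\Delta^2y_\Omega=f\ \text{ in }\Omega,\qquad y_\Omega=\partial_{\mathbf n}y_\Omega=0\ \text{ on }\partial\Omega. \tag{2.1}$$
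By [1], $y_\Omega\in H^4(\Omega)\cap H^2_0(\Omega)\subset C^2(\overline\Omega)$, and $y_\Omega$ is smooth wherever the load and the boundary are smooth. After transport to a fixed domain, it depends continuously in $H^4$ on the plate and the data. The observation is
$$m_\Omega=\Delta y_\Omega|_\Gamma. \tag{2.2}$$
We call $\Omega$ *identifiable* under $f$ if no other plate in $\mathcal O$ has the same observation.

**Theorem 2.1.** *Let $f_0\in C^\infty(\mathbb R^2)$ be positive on $\overline D$. The following are equivalent.*

*(i) The curve $\Gamma$ is not real analytic.*

*(ii) For every $N\ge1$, the generic plate in $\mathcal O_N$ is identifiable under $f_0$.*

*(iii) For every closed disc $E\subset D$ and every $f\in L^2(D)$ supported in $E$ with $\int f\ne0$, the map $\Omega\mapsto m_\Omega$ is injective on $\{\Omega\in\mathcal O:\ E\subset\Omega\}$.*

The theorem follows from Theorems 3.2, 3.4, 5.3 and 5.4. The last two give more than the negations of (ii) and (iii).

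We shall use Hadamard's formula [6], [8]. Let $\mathcal G$ be the Green function of (2.1), let $f$ be smooth, and let $V\in C_c^\infty(D;\mathbb R^2)$. Then, for $x\in\Omega$,
$$\frac{d}{dt}\,y_{(I+tV)\Omega}(x)\Big|_{t=0}=\int_{\partial\Omega}\Delta y_\Omega(\sigma)\,\Delta_\sigma\mathcal G(x,\sigma)\,V\cdot\mathbf n\,d\sigma. \tag{2.3}$$
For deformations $I+\sum_{i=1}^k t_iV_i$, the state and its gradient are $C^1$ functions of $(t,x)$ at interior points, and (2.3) may be differentiated in $x$.

The difference of two states with the same observation satisfies, on $\Gamma$,
$$w=\partial_{\mathbf n}w=\Delta w=0. \tag{2.4}$$
The idea of the next statement belongs to [7]. We prove it in the form needed here, where one non-analytic point suffices.

**Proposition 2.2.** *Let $G$ be a domain and $\gamma\subset\partial G$ an open $C^4$ arc, near each point of which $G$ coincides with one side of $\gamma$. Let $w\in C^2(G\cup\gamma)$ be real, biharmonic in $G$ and not identically zero, and let (2.4) hold on $\gamma$. Then $\gamma$ is real analytic. Moreover, there is a meromorphic function $S$ in $G$ with boundary values $\bar z$ on $\gamma$.*

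*Proof.* Since $\nabla w=0$ on $\gamma$, the Hessian of $w$ annihilates the tangent vector. Its trace is zero, so $D^2w=0$ on $\gamma$.

The harmonic function $h=\Delta w$ is not constant. Otherwise it would be zero, and $w$ would be harmonic with zero Cauchy data. The function $H=\bar zh_z-4w_{zz}$ is holomorphic in $G$, because $4w_{zz\bar z}=h_z$. Put $S=H/h_z$.

Let $\varphi$ map the upper half-disc conformally onto a one-sided neighbourhood of a given point of $\gamma$, with the diameter going into $\gamma$. By Kellogg's theorem, $\varphi$ is $C^1$ up to the open diameter and $\varphi'\ne0$ there. By reflection, $a=\partial_\zeta(h\circ\varphi)$ extends holomorphically to the disc, and $a\not\equiv0$. The holomorphic function
$$\varphi'\,(H\circ\varphi)=a\,\overline\varphi-4\varphi'\,(w_{zz}\circ\varphi)$$
has continuous boundary values $a\overline\varphi$ on the diameter. These are also the boundary values of $a\varphi^*$, where $\varphi^*(\zeta)=\overline{\varphi(\bar\zeta)}$ is holomorphic in the lower half-disc.

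By Morera's theorem, $S\circ\varphi$ is a meromorphic continuation of $\varphi^*$. There are no poles on the diameter, since $\varphi^*$ is bounded. Hence $\varphi$ is analytic on the diameter, and both assertions follow. $\square$

## 3 Non-analytic edges and the identification of the holes

In this section $\Gamma$ is not real analytic.

**Proposition 3.1.** *Let $\Omega_1,\Omega_2\in\mathcal O$ have states $y_1,y_2$ and the same observation. Let $G$ be the component of $\Omega_1\cap\Omega_2$ adjacent to $\Gamma$. Then $y_1=y_2$ in $G$, and both states vanish with their gradients on $\partial G$. If $G\ne\Omega_1$, then $\Omega_1\cap\partial G$ contains an arc of the boundary of a hole of $\Omega_2$.*

*Proof.* Proposition 2.2, applied near a non-analytic point of $\Gamma$, gives $y_1=y_2$ in $G$. The second assertion follows from $\partial G\subset\partial\Omega_1\cup\partial\Omega_2$.

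If $G\ne\Omega_1$, connectedness gives a point $x\in\Omega_1\cap\partial G$, and $x\in\partial\Omega_2\setminus\Gamma$. Take a neighbourhood $U\subset\Omega_1$ of $x$ with $U\cap\Omega_2$ connected. Then $U\cap\Omega_2\subset G$, so $U\cap\partial\Omega_2\subset\partial G$. $\square$

**Theorem 3.2.** *Assertion (iii) of Theorem 2.1 holds.*

*Proof.* We use the notation above, with $E\subset\Omega_1\cap\Omega_2$. The state $y_1$ is analytic in the connected set $\Omega_1\setminus E$. It cannot vanish on an open subset of this set, since it would then be supported in $E$ and $\int f=\int\Delta^2y_1=0$.

Extend $y_1$ by zero. Both $y_1$ and $\nabla y_1$ are Lipschitz and vanish on $\partial G$. Therefore $\chi_Gy_1\in H^2_0(\Omega_1)$ and $\Delta(\chi_Gy_1)=\chi_G\Delta y_1$.

The disc $E$ is either contained in $G$ or disjoint from it. In the second case, testing (2.1) with $\chi_Gy_1$ gives $y_1=0$ in $G$, which is impossible. So $E\subset G$, and testing with $(1-\chi_G)y_1$ gives $y_1=0$ in $\Omega_1\setminus G$.

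If $G\ne\Omega_1$, this set has interior points by Proposition 3.1, which is again impossible. Thus $G=\Omega_1$, and by symmetry $G=\Omega_2$. $\square$

For a load acting on the whole plate, the state need not vanish outside $G$. We use instead two generic properties.

**Proposition 3.3.** *Let $f$ be smooth and positive, and let $N\ge1$. For the generic $\Omega\in\mathcal O_N$:*

*(A) no arc of $\partial\Omega\setminus\Gamma$ is of class $C^\infty$;*

*(B) $y_\Omega$ and $\nabla y_\Omega$ have no common zero in $\Omega$.*

*Proof.* Fix a hole, a rational parameter interval and an integer $M$. Consider the parametrizations whose curvature has an $M$-Lipschitz second derivative on that interval. They form a closed set. It has no interior, as one sees by adding $\lambda^{-9/2}\sin(\lambda t)\,\mathbf e$, with $\lambda$ a large integer and $\mathbf e$ transversal to the curve at a point of the interval. Every plate violating (A) lies in one of these countably many sets, so (A) is generic.

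Next, the plates with $\Delta y_\Omega\not\equiv0$ on $\partial\Omega\setminus\Gamma$ form an open set. To see that it is dense, suppose that it misses a neighbourhood of $\Omega$. Enlarge the holes by the flow of a smooth transversal field, obtaining decreasing plates $\Omega_t$. By (2.3), $y_{\Omega_t}=y_\Omega$ in $\Omega_t$ for small $t>0$. Then $y_\Omega$ vanishes on the open set swept out by $\partial\Omega_t$, contrary to $f>0$.

Now fix a closed disc $Q$ with rational centre and radius. Among the plates containing $Q$, those for which $(y_\Omega,\nabla y_\Omega)$ has a zero in $Q$ form a relatively closed set $\mathcal Z_Q$. To prove (B), it suffices to show that $\mathcal Z_Q$ has no interior. Otherwise its interior contains a plate $\Omega$ satisfying (A), with $\Delta y_\Omega\neq0$ on some arc $\gamma\subset\partial\Omega\setminus\Gamma$.

We claim that, for each $x\in Q$, the derivatives of $(y_\Omega(x),\nabla y_\Omega(x))$ along the fields $V$ span $\mathbb R^3$. Let $(\lambda_0,\lambda)\in\mathbb R\times\mathbb R^2$ annihilate them, and put
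$$P=\lambda_0\,\mathcal G(x,\cdot)+\lambda\cdot\nabla_x\mathcal G(x,\cdot).$$
By (2.3), $\Delta P=0$ on $\gamma$. So $P$ satisfies (2.4) on a non-analytic arc, and Proposition 2.2 gives $P=0$ in $\Omega\setminus\{x\}$. Since $P$ is integrable and $\Delta^2P=\lambda_0\delta_x-\lambda\cdot\nabla\delta_x$, we get $(\lambda_0,\lambda)=0$, as claimed.

By compactness, finitely many fields $V_1,\dots,V_k$ suffice for all $x\in Q$. With $\Omega_t=(I+\sum t_iV_i)\Omega$, the map
$$(t,x)\mapsto\big(y_{\Omega_t}(x),\nabla y_{\Omega_t}(x)\big)\in\mathbb R^3$$
is a $C^1$ submersion near $\{0\}\times Q$. Its zero set is a manifold of dimension $k-1$, whose projection to $\mathbb R^k$ has measure zero. Hence $\Omega_t\notin\mathcal Z_Q$ for some arbitrarily small $t$, a contradiction. $\square$

**Theorem 3.4.** *Under a smooth positive load, every plate satisfying (A) and (B) is identifiable. In particular, assertion (ii) of Theorem 2.1 holds.*

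*Proof.* Let $\Omega_1$ satisfy (A) and (B), and let $\Omega_2$ have the same observation. Proposition 3.1 and (B) give $G=\Omega_1$. If $G\ne\Omega_2$, then $y_2$ vanishes on an arc $\gamma\subset\partial\Omega_1\cap\Omega_2$, near which it is smooth.

Let $k$ be the largest integer such that all derivatives of $y_2$ of order at most $k$ vanish identically on $\gamma$. We have $k\le3$, since $f>0$. Some derivative of order $k$ vanishes on $\gamma$ and has nonzero gradient at a point of $\gamma$. Near that point $\gamma$ is of class $C^\infty$, contrary to (A). $\square$

## 4 Analytic edges and a free boundary problem

In this section and the next, $\Gamma$ is real analytic. After a dilation, its length is $2\pi$. Its positively oriented arclength parametrization extends to a conformal map $z=\Phi(\zeta)$, $\zeta=\xi+i\eta$, of a cylinder $\{\xi\in\mathbb T,\ |\eta|<\eta_0\}$. The side $\eta>0$ lies in $D$.

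We use $(\xi,\eta)$ as coordinates near $\Gamma$, while $\Delta$ always denotes the Laplacian in $z$. Put
$$\Phi^*(\zeta)=\overline{\Phi(\bar\zeta)},\qquad \Gamma_a=\{\eta=a\},\qquad R(a,b)=\{a<\eta<b\}.$$

Let $q$ be periodic and holomorphic in a region $|\eta|<h(\xi)<\eta_0$, real on the real axis, and $C^2$ up to the boundary. Define
$$I[g](\zeta)=\frac1i\int_{\bar\zeta}^{\zeta}g(t)\,dt,\qquad w[q]=\frac1i\int_{\bar\zeta}^{\zeta}\big(z-\Phi(t)\big)\big(\bar z-\Phi^*(t)\big)q(t)\,dt.$$
For holomorphic $g$, the function $I[g]$ is harmonic and vanishes on $\Gamma$. In $w[q]$, the first factor vanishes at $t=\zeta$ and the second at $t=\bar\zeta$. Hence
$$\begin{aligned}
w[q]&=|z|^2I[q]-zI[\Phi^*q]-\bar zI[\Phi q]+I[\Phi\Phi^*q],\\
\partial_zw[q]&=\bar zI[q]-I[\Phi^*q],\qquad\qquad \Delta w[q]=4I[q].
\end{aligned}\tag{4.1}$$
Thus $w[q]$ is biharmonic and satisfies (2.4) on $\Gamma$. It is real, as the substitution $t\mapsto\bar t$ on the vertical segment shows. Dividing out the two zeros of the integrand, we get
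$$w[q](\xi,\eta)=\int_{-\eta}^{\eta}(\eta^2-\tau^2)\,\alpha(\xi,\eta,\tau)\,q(\xi+i\tau)\,d\tau, \tag{4.2}$$
where $\alpha$ is analytic and $\alpha(\xi,0,0)=|\Phi'(\xi)|^2=1$. In particular, the analytic function $w_1=w[1]$ satisfies
$$w_1=\tfrac43\eta^3\big(1+O(\eta)\big),\qquad\Delta w_1=8\eta. \tag{4.3}$$

For a real function $u=\sum u_ke^{ik\xi}\in H^4(\mathbb T)$ and $b>0$, put
$$p_{b,u}(\zeta)=\sum_k\frac{u_k}{\cosh kb}\,e^{ik\zeta}.$$
This function is holomorphic for $|\eta|<b$, real on the real axis, and $C^3$ up to the boundary.

**Proposition 4.1.** *For small $\delta>0$, the operator $Tu=w[p_{\delta,u}]|_{\Gamma_\delta}$ is an isomorphism from $H^4(\mathbb T)$ onto $H^6(\mathbb T)$.*

*Proof.* Replacing $\alpha$ by $1$ in (4.2) gives the Fourier multiplier $T_0$ with symbol
$$\beta_k=\int_{-\delta}^{\delta}(\delta^2-\tau^2)\frac{e^{-k\tau}}{\cosh k\delta}\,d\tau=\frac{4(k\delta-\tanh k\delta)}{k^3},\qquad\beta_0=\tfrac43\delta^3.$$
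The symbol is positive and of exact order $k^{-2}$, so $T_0:H^4\to H^6$ is an isomorphism.

Let $\varepsilon_l$ be the maximum, over $|\tau|\le\delta$, of the modulus of the $l$-th Fourier coefficient of $\alpha(\cdot,\delta,\tau)-1$. Then $\sum_l(1+|l|)^6\varepsilon_l\le C\delta$. The integrand defining $\beta_k$ is nonnegative, so
$$\big|\big((T-T_0)u\big)_n\big|\le\sum_k\varepsilon_{n-k}\,\beta_k|u_k|.$$
Young's inequality gives $\|(T-T_0)u\|_{H^6}\le C\delta\|T_0u\|_{H^6}$, with $C$ independent of $\delta$. Hence $TT_0^{-1}$ is invertible for small $\delta$. $\square$

From now on, $\delta$ is small enough for Proposition 4.1, for $3\delta<\eta_0$, and for $w_1>0$ in $R(0,3\delta)$.

**Proposition 4.2.** *Let $0<\kappa\le\delta/2$ and $B=\overline{R(\delta-\kappa,\delta+\kappa)}$. Let $v_0\in C^\infty(B)$ satisfy*
$$v_0=0,\quad\nabla v_0=0,\quad\Delta v_0\ne0\quad\text{at every point of }\Gamma_\delta. \tag{4.4}$$
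*For every $v$ close enough to $v_0$ in $C^8(B)$, there are a plate $\Omega'\in\mathcal O_1$, with inner boundary $\Gamma'$, and a biharmonic function $w\in C^2(\overline{\Omega'})$ satisfying (2.4) on $\Gamma$, such that*
$$w=v,\qquad\nabla w=\nabla v\qquad\text{on }\Gamma'.$$
*On $\Gamma'$ we have $|\eta-\delta|\le C\|v-v_0\|_{C^8(B)}$, with $C$ independent of $v$.*

*Proof.* The unknowns are real functions $\rho\in H^5(\mathbb T)$, close to the constant $\delta$, and $u\in H^4(\mathbb T)$. Let $b$ be the mean of $\rho$, and put
$$\Psi(\omega)=\omega+\sum_{k\ne0}\frac{\rho_k}{i\sinh kb}\,e^{ik\omega},\qquad|\operatorname{Im}\omega|\le b.$$
This map is real on the real axis. For $\rho$ near $\delta$ we have $|\Psi'-1|<1/2$, so it is injective. Its upper boundary value is
$$Z(\xi)=\Psi(\xi+ib)=\xi-i\sum_{k\ne0}\coth(kb)\,\rho_ke^{ik\xi}+i\rho(\xi),\qquad\operatorname{Im}Z=\rho.$$
The curve $Z$ is a $C^4$ graph over the real axis. Let $\Gamma'$ be its image under $\Phi$, and let $\Omega'$ be the ring between $\Gamma$ and $\Gamma'$. Define $q$ by $(q\circ\Psi)\Psi'=p_{b,u}$, and put $w=w[q]$ and $F=v-w$. We shall solve
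$$\mathcal N(\rho,u,v):=\big((F+F_\xi)\circ Z,\ F_\eta\circ Z\big)=0. \tag{4.5}$$

We first check that $\mathcal N$ is a $C^1$ map into $H^5\times H^5$. The multipliers $\coth kb$ and $\tanh kb$ depend smoothly on $b$ in operator norm. So $Z-\xi\in H^5$ and
$$p^+=p_{b,u}(\cdot+ib)=\sum_k(1-\tanh kb)\,u_ke^{ik\xi}\in H^4$$
depend smoothly on $(\rho,u)$. For $g\in\{1,\Phi,\Phi^*,\Phi\Phi^*\}$, Cauchy's theorem gives
$$J_g(\xi):=I[gq](Z(\xi))=\int_{-b}^{b}\big((g\circ\Psi)\,p_{b,u}\big)(\xi+i\tau)\,d\tau.$$
It follows that
$$J_g'=\frac1i\Big(g(Z)\,p^+-g(\bar Z)\,\overline{p^+}\Big),\qquad\int_{\mathbb T}J_g=2b\int_{\mathbb T}g(Z)\,p^+.$$
Since $H^4(\mathbb T)$ is an algebra, $J_g\in H^5$ depends smoothly on $(\rho,u)$. By (4.1), the same holds for $w\circ Z$ and $(\nabla w)\circ Z$, which are linear in $u$. The remaining terms of (4.5) are compositions of $C^7$ functions with $Z$, and are $C^1$ in $(\rho,v)$ with values in $H^5$.

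By (4.4), $\mathcal N(\delta,0,v_0)=0$. On $\Gamma_\delta$, the only nonzero derivative of $v_0$ of order at most two is $\partial_\eta^2v_0$, and it vanishes nowhere. The derivative of $\mathcal N$ in $(\rho,u)$ at this point is therefore
$$(\dot\rho,\dot u)\mapsto\Big(-(1+\partial_\xi)T\dot u,\ \ \big(\dot\rho\,\partial_\eta^2v_0-\partial_\eta w[p_{\delta,\dot u}]\big)\big|_{\Gamma_\delta}\Big).$$
This operator is triangular, and Proposition 4.1 shows that it is an isomorphism from $H^5\times H^4$ onto $H^5\times H^5$. The implicit function theorem gives a solution of (4.5) with $\|\rho-\delta\|_{H^5}\le C\|v-v_0\|_{C^8(B)}$.

For this solution, $(F\circ Z)'=-(F\circ Z)\operatorname{Re}Z'$, so $(F\circ Z)\,e^{\operatorname{Re}Z}$ is constant. Since $F\circ Z$ is periodic and $\operatorname{Re}Z$ increases by $2\pi$ over a period, the constant is zero. Then (4.5) gives $F=F_\xi=F_\eta=0$ on $\Gamma'$. $\square$

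**Remark 4.3.** Suppose that $\Omega'\subset\Omega$ and that $v=y_\Omega+tw_1$ near $\Gamma'$, for some plate $\Omega$ and some $t\in\mathbb R$. Then $y_\Omega+tw_1-w$ solves (2.1) in $\Omega'$. Since $w_1$ and $w$ satisfy (2.4) on $\Gamma$, we obtain $m_{\Omega'}=m_\Omega$.

## 5 Plates with the same observation

For a positive load, we compare a thin ring with a wider ring supported along a row of small holes. The inner span of the wider ring tilts the plate at this row, and thereby lowers the moment on $\Gamma$ to the value of the thin ring. We need two auxiliary results.

**Proposition 5.1.** *Let $f$ be smooth, and let $(a,b)$ be $(0,\delta)$ or $(\delta,3\delta)$. As $\delta\to0$, uniformly on $\Gamma_a\cup\Gamma_b$,*
$$\Delta y_{R(a,b)}=\frac{(b-a)^2}{12}\,f(\Phi(\xi))+O(\delta^{5/2}).$$

*Proof.* Put $P=f(\Phi(\xi))(\eta-a)^2(\eta-b)^2/24$ and $e=y_{R(a,b)}-P\in H^2_0(R(a,b))$. We have $\Delta=|\Phi'|^{-2}(\partial_\xi^2+\partial_\eta^2)$ and $|\Phi'|=1+O(\eta)$. So $\Delta^2e=O(\delta)$ pointwise, and $\|\Delta^2e\|_{L^2}\le C\delta^{3/2}$.

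The energy identity and Poincaré's inequality give $\|e\|_{L^2}\le C\delta^4\|\Delta^2e\|_{L^2}$. After dilation by $1/\delta$, the rings have uniformly smooth local geometry. The local $H^4$ estimates [1] and Sobolev's embedding then give
$$\|D^2e\|_{L^\infty}\le C\big(\delta^{-3}\|e\|_{L^2}+\delta\|\Delta^2e\|_{L^2}\big)\le C\delta^{5/2}.$$
Evaluating $\Delta P$ at $\eta=a$ and $\eta=b$ completes the proof. $\square$

Let $U\in\mathcal O$, let $\Sigma\subset U$ be a smooth Jordan curve, and let $\mu>0$ be continuous on $\Sigma$. Divide $\Sigma$ into $n$ arcs $\Sigma_i$ of equal length $\ell$, with midpoints $x_i$. Put
$$d=\frac\ell4,\qquad L_i=\frac{4\pi}{\mu(x_i)\,\ell},\qquad r_i=d\,e^{-L_i},\qquad U_n=U\setminus\bigcup_{i=1}^n\overline{B(x_i,r_i)}.$$

**Proposition 5.2.** *The states $y_n=y_{U_n}$, extended by zero, converge weakly in $H^2_0(U)$ to the unique solution $Y\in X=\{\varphi\in H^2_0(U):\ \varphi|_\Sigma=0\}$ of*
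$$\int_U\Delta Y\Delta\varphi+\int_\Sigma\mu\,\nabla Y\cdot\nabla\varphi\,d\sigma=\int_Uf\varphi\qquad\text{for all }\varphi\in X. \tag{5.1}$$

*Proof.* The sequence is bounded in $H^2_0(U)$. Along a subsequence it converges weakly, hence uniformly, to some $Y$. Since $y_n(x_i)=0$, we have $Y\in X$.

It suffices to prove (5.1) for $\varphi\in X\cap C_c^\infty(U)$. These functions are dense in $X$, as one sees by approximating in $C_c^\infty(U)$ and subtracting a smooth lifting of the trace on $\Sigma$.

Choose smooth functions $\vartheta_i:\mathbb R\to[0,L_i]$ equal to $0$ for $t\le0$, to $t$ on $[1,L_i-1]$, and to $L_i$ for $t\ge L_i$, with uniformly bounded first and second derivatives. In $B_i=B(x_i,d)$, taking $x_i$ as origin, put
$$\varphi_n=\frac{\vartheta_i(\log(|x|/r_i))}{L_i}\,\varphi,$$
and put $\varphi_n=\varphi$ elsewhere. Then $\varphi_n\in H^2_0(U_n)$ and $\varphi_n\to\varphi$ in $L^2$. In $B_i$,
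$$\Delta\varphi_n=\frac{\vartheta_i}{L_i}\Delta\varphi+\frac{2\vartheta_i'}{L_i}\,\frac{x\cdot\nabla\varphi}{|x|^2}+\frac{\vartheta_i''}{L_i}\,\frac{\varphi}{|x|^2}.$$
With $a_i=\nabla\varphi(x_i)$, we write this on $r_i<|x|<d$ as
$$\Delta\varphi_n=\Delta\varphi+\frac2{L_i}H_i+e_i,\qquad H_i=(a_i\cdot x)\big(|x|^{-2}-d^{-2}\big).$$
Since $\varphi=O(|x|)$, the remainder $e_i$ is a sum of bounded terms, a term $O(1/(L_id))$, and terms $O(1/(L_i|x|))$ supported in two annuli of fixed modulus. Hence $\int e_i^2\le C(d^2+L_i^{-2})\le C\ell^2$, and $\sum_i\int e_i^2\to0$.

The function $H_i$ is harmonic and vanishes for $|x|=d$, while $y_n$ is clamped on $|x|=r_i$. Green's formula gives
$$\frac2{L_i}\int_{r_i<|x|<d}H_i\,\Delta y_n=\frac4{L_id^3}\int_{\partial B_i}y_n\,(a_i\cdot x)\,d\sigma=\mu(x_i)\,\ell\;a_i\cdot\frac1{|B_i|}\int_{B_i}\nabla y_n.$$
By the scaled trace and Poincaré inequalities, the means of $\nabla y_n$ over $B_i$ and over $\Sigma_i$ differ by at most $C\|D^2y_n\|_{L^2(B(x_i,\ell))}$. Replacing one mean by the other changes the sum over $i$ by $O(\ell\sqrt n)$, which tends to zero.

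Finally, $\nabla y_n\to\nabla Y$ in $L^2(\Sigma)$ by compactness of the trace. So the sum tends to $\int_\Sigma\mu\,\nabla Y\cdot\nabla\varphi\,d\sigma$, and (5.1) follows from $\int\Delta y_n\Delta\varphi_n=\int f\varphi_n$. Uniqueness of $Y$ gives convergence of the whole sequence. $\square$

**Theorem 5.3.** *Let $\Gamma$ be real analytic, and let $f$ be smooth on $\overline D$ and positive on $\Gamma$. For every sufficiently large $N$, there is a nonempty open subset of $\mathcal O_N$ in which every plate has the same observation as some plate in $\mathcal O_1$.*

*Proof.* Let $y^-$ and $y^+$ be the states of $R(0,\delta)$ and $R(\delta,3\delta)$. By Proposition 5.1, we can fix $\delta$ so that
$$0<\Delta y^-<\Delta y^+\quad\text{on }\Gamma_\delta. \tag{5.2}$$
Put $U=R(0,3\delta)$, and let $v_0$ be any smooth extension of $y^-$ to $\overline U$. It satisfies (4.4), and $\Delta^2v_0-f$ vanishes to infinite order on $\Gamma_\delta$. Below, $s>0$ is a small parameter, and the constants $c,C>0$ do not depend on it.

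*Step 1: a plate with an elastic support.* Near $\Gamma_\delta$ we can write $v_0=w_1\psi^2$, where $\psi$ is smooth, $\psi=0$ on $\Gamma_\delta$ and $\psi_\eta>0$. The curves $\Sigma^s=\{\psi=s\}$ converge smoothly to $\Gamma_\delta$, and
$$\delta+4cs\le\eta\le\delta+Cs\quad\text{on }\Sigma^s.$$
The curve $\Sigma^s$ divides $U$ into a part $U^-$ adjacent to $\Gamma$ and a part $U^+$. Let $\nu$ be its unit normal pointing into $U^+$.

In $U^-$ put $Y_s=v_0-s^2w_1$. This function is clamped on $\Gamma$, and
$$Y_s=0,\qquad\partial_\nu Y_s=2s\,w_1|\nabla\psi|>0\qquad\text{on }\Sigma^s.$$
In $U^+$, let $Y_s$ solve $\Delta^2Y_s=f$, with these same data on $\Sigma^s$ and clamped conditions on $\Gamma_{3\delta}$. Then $Y_s\in H^2_0(U)$.

As $s\to0$, the traces $(\Delta Y_s)^\pm$ on the two sides of $\Sigma^s$ converge uniformly to $\Delta y^\pm|_{\Gamma_\delta}$. By (5.2),
$$\mu_s:=\frac{(\Delta Y_s)^+-(\Delta Y_s)^-}{\partial_\nu Y_s}>0$$
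for small $s$. Green's formula in $U^-$ and $U^+$ shows that $Y_s$ solves (5.1) with $\Sigma=\Sigma^s$, $\mu=\mu_s$, and the load $f_s$ equal to $\Delta^2v_0$ in $U^-$ and to $f$ in $U^+$.

*Step 2: replacing the support by holes.* We have $\|f_s-f\|_{L^2}=O(s^M)$ for every $M$. The coercivity constant in (5.1) is independent of $\Sigma$ and $\mu$. So the solution of (5.1) with the load $f$ differs from $Y_s$ by $O(s^M)$ in $L^2$.

By Proposition 5.2, for each small $s$ and all $N\ge N_0(s)$, there are plates $\Omega\in\mathcal O_N$ whose holes do not meet $\overline{R(0,\delta+3cs)}$ and for which
$$\|y_\Omega-Y_s\|_{L^2(R(0,\delta+3cs))}<s^{11}. \tag{5.3}$$
These two conditions define an open subset of $\mathcal O_N$.

*Step 3: exact matching.* Take any plate $\Omega$ in this subset and put $e=y_\Omega-Y_s$. In $R(0,\delta+3cs)$, the function $\Delta^2e=f-\Delta^2v_0$ and each of its derivatives are $O(s^M)$ for every $M$. Interior estimates on discs of radius comparable to $s$, together with (5.3), give
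$$|D^ke|\le Cs^{10-k}\qquad\text{for }0\le k\le8,\quad\delta/2\le\eta\le\delta+2cs.$$

Let $\theta_s(\eta)$ be a cutoff equal to $1$ for $\eta\le\delta+cs$ and to $0$ for $\eta\ge\delta+2cs$, with $\theta_s^{(k)}=O(s^{-k})$. Take $\kappa=\delta/2$ and $v=v_0+\theta_se$. Then $\|v-v_0\|_{C^8(B)}\le Cs^2$, with $C$ independent of $\Omega$ and $N$.

We now fix $s$ so small that Proposition 4.2 applies and gives a curve $\Gamma'$ in $|\eta-\delta|<cs$. Then $\Omega'\subset\Omega$, and $v=y_\Omega+s^2w_1$ near $\Gamma'$. By Remark 4.3, $m_{\Omega'}=m_\Omega$. $\square$

For localized loads, every plate is affected, including the plate without holes.

**Theorem 5.4.** *Let $\Gamma$ be real analytic and let $\Omega\in\mathcal O$. There are a plate $\Omega'\in\mathcal O_1$ different from $\Omega$, a closed disc $E\subset\Omega\cap\Omega'$, and a smooth load $f$ supported in $E$ with $\int f\ne0$, such that $m_{\Omega'}=m_\Omega$.*

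*Proof.* Take $\delta$ so small that the holes do not meet $\overline{R(0,3\delta)}$. Let $Y$ be biharmonic in $\Omega\setminus\overline{R(0,\delta)}$, clamped at the holes, with $Y=w_1$ and $\nabla Y=\nabla w_1$ on $\Gamma_\delta$.

By (4.3), these data and their tangential derivatives are $O(\delta^2)$. The domains converge to $\Omega$ in $C^4$, so $\Delta Y=O(\delta^2)$ uniformly. Since $\Delta w_1=8\delta$ on $\Gamma_\delta$, we can fix $\delta$ so that $\Delta(Y-w_1)<0$ there.

The curve $\Gamma_\delta$ and the data on it are analytic, so $Y$ is analytic up to $\Gamma_\delta$, by [11]. It therefore extends biharmonically to $\eta>\delta-3\kappa$, for some $0<\kappa<\delta/6$. The function $v_0=Y-w_1$ satisfies (4.4). Cutting $Y$ off within $R(\delta-3\kappa,\delta-2\kappa)$, we obtain the state of $\Omega$ under a smooth load $f_1$ supported in that ring.

Fix a closed disc $E\subset R(0,\delta/2)$. We claim that $Y|_B$ is a limit in $C^8(B)$ of states of $\Omega$ under smooth loads supported in $E$. Let $\Lambda$ be a continuous functional on $C^8(B)$ annihilating all these states. The function $P(x)=\Lambda(\mathcal G(\cdot,x))$ is biharmonic in the connected set $R(0,\delta-\kappa)$ and vanishes in $E$. So it vanishes throughout that set, and $\Lambda(Y)=\int Pf_1=0$. The claim follows from the Hahn–Banach theorem.

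Choose such a load $f$ with $v=y_\Omega-w_1$ close enough to $v_0$ that Proposition 4.2 gives a curve $\Gamma'\subset B$. A small change of $f$ ensures $\int f\neq0$. Then $E\subset\Omega'\subsetneq\Omega$, and Remark 4.3 gives $m_{\Omega'}=m_\Omega$. $\square$

This completes the proof of Theorem 2.1.

**Remark 5.5.** Let the load be smooth and positive, and consider the tracking problem
$$\min_{\Omega\in\mathcal O}\int_\Gamma\big(\Delta y_\Omega-m_{\Omega^*}\big)^2d\sigma.$$
This is a boundary observation cost of the type in [13], taken on the outer component. If $\Gamma$ is not analytic, the generic target $\Omega^*$ is the only minimizer. If $\Gamma$ is analytic, there are open sets of targets for which the problem has global minimizers with different numbers of holes.

**Remark 5.6.** We do not know whether "generic" can be removed from Theorem 2.1 (ii). The proof of Theorem 5.3 does not give the smallest possible $N$.

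## 6 Examples

**Example 1.** Let $\Gamma$ be the unit circle and $f=1$. Theorem 5.3 gives two plates, one with a single hole and one with many, that have the same edge moment. Keep both sets of holes fixed, and replace $\Gamma$ by non-analytic curves converging to it in $C^\infty$. By continuity, the difference of the two observations tends to zero. Hence, even for non-analytic edges, there is no stability estimate whose constants depend only on finitely many derivatives of the boundaries and on their separation.

**Example 2.** Let $\Gamma$ be an ellipse with foci $\pm c$, $c\ne0$. On $\Gamma$ we have $\bar z=c_1z+c_2\sqrt{z^2-c^2}$, with $c_2\ne0$. Suppose that two states have the same observation but differ in the common component $G$. By Proposition 2.2, $z^2-c^2$ is the square of a meromorphic function in $G$, so $G$ contains neither focus. The special role of the ellipse was found in [7].

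It follows that the conclusion of Theorem 3.2 holds among the plates containing a prescribed path from $\Gamma$ to one focus. In every counterexample with a localized load, the holes of the two plates together cover both foci or cut them off from the edge.

**Example 3.** Let $\Gamma$ be a polygon, with $\Delta y_\Omega$ observed on two open segments lying on non-parallel sides. If two states had the same observation and differed in $G$, the function $S$ of Proposition 2.2 would coincide with two different affine functions. So the states agree in $G$. The proof of Theorem 3.2 applies, since $\chi_Gy_1=y_1$ near $\Gamma$. Thus, under one localized load with nonzero resultant, the bending moment on two arbitrarily short segments determines all the holes of a polygonal plate.

## References

[1] S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, *Comm. Pure Appl. Math.* 12 (1959), 623–727.

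[2] C. Alvarez, C. Conca, L. Friz, O. Kavian, J. H. Ortega, Identification of immersed obstacles via boundary measurements, *Inverse Problems* 21 (2005), 1531–1552.

[3] F. Cakoni, M. S. Vogelius, Singularities almost always scatter: regularity results for non-scattering inhomogeneities, *Comm. Pure Appl. Math.* 76 (2023).

[4] D. Cioranescu, F. Murat, Un terme étrange venu d'ailleurs, in *Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar II*, Pitman, 1982.

[5] A. Constantin, E. Varvaruca, Steady periodic water waves with constant vorticity: regularity and local bifurcation, *Arch. Ration. Mech. Anal.* 199 (2011), 33–67.

[6] J. Hadamard, *Mémoire sur le problème d'analyse relatif à l'équilibre des plaques élastiques encastrées*, Paris, 1908.

[7] H. Hedenmalm, On the uniqueness theorem of Holmgren, *Math. Z.* 281 (2015), 357–378.

[8] D. Henry, *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations*, Cambridge University Press, 2005.

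[9] A. Morassi, E. Rosset, S. Vessella, Recent results about the detection of unknown boundaries and inclusions in elastic plates, arXiv:1209.6066.

[10] A. Morassi, E. Rosset, S. Vessella, Optimal stability in the identification of a rigid inclusion in an isotropic Kirchhoff–Love plate, *SIAM J. Math. Anal.* 51 (2019), 731–747.

[11] C. B. Morrey, L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, *Comm. Pure Appl. Math.* 10 (1957), 271–290.

[12] A. Munnier, Reconstruction of obstacles in a Stokes flow as a shape-from-moments problem, arXiv:2309.14956.

[13] C. M. Murea, D. Tiba, Topology optimization and boundary observation for clamped plates, arXiv:2310.11905.

[14] J. H. Ortega, E. Zuazua, Generic simplicity of the spectrum and stabilization for a plate equation, *SIAM J. Control Optim.* 39 (2000), 1585–1614.

[15] A. Osses, J.-P. Puel, Unique continuation property near a corner and its fluid-structure controllability consequences, *ESAIM Control Optim. Calc. Var.* 15 (2009), 279–294.

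[16] M. Salo, H. Shahgholian, Free boundary methods and non-scattering phenomena, *Res. Math. Sci.* 8 (2021).

[17] I. N. Vekua, *New Methods for Solving Elliptic Equations*, North-Holland, 1967.

[18] *Nonuniqueness in planar inverse obstacle scattering for a single incident plane wave*, arXiv:2612.35174.
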